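\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Supp}{\operatorname{Supp}}
\newcommand{\viol}{\operatorname{viol}}

\title{On the optimal size of a search grid for polynomial optimization over the simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Klerk, Laurent, Sun and Vera proved that the regular grid with denominator $dr$ approximates the minimum over the simplex of an $n$-variate polynomial $f$ of degree $d$ to within $\|f\|_1/r^2$, where $\|f\|_1$ is the $\ell_1$-norm of the coefficients. This grid has $\binom{n+dr-1}{dr}$ points. We show that, after sorting the variables by weight, $2^{O(r)}+r^{O(1)}\log d$ points give the same accuracy in every dimension. Quadratics in $O(r)$ variables show that $2^{\Omega(r)}$ points are necessary, even when the absolute values of all coefficients are known, and that Schm\"udgen-type sum-of-squares bounds need degree $\Omega(r)$. Finally, randomized algorithms can reach this accuracy in time $2^{\delta r}$ times a polynomial in the input size, for every $\delta>0$, if and only if the randomized Gap Exponential Time Hypothesis is false.
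\end{abstract}

\section{Introduction}

Let $f=\sum_\alpha f_\alpha x^\alpha$ be a polynomial in $n\ge2$ variables, to be minimized over the standard simplex
\[
\Delta_n=\Big\{x\in\R^n_+:\ \sum_{i=1}^nx_i=1\Big\}.
\]
For a compact set $T\subseteq\Delta_n$ we write $f_{\min,T}=\min_{x\in T}f(x)$, and likewise $f_{\max,T}$. Grid search replaces $\Delta_n$ by the set $\Delta(n,r)=\{x\in\Delta_n:rx\in\N^n\}$, which has $\binom{n+r-1}{r}$ points.

Two error bounds for this method hold uniformly in $n$. The first is measured against the range of $f$. It was proved by Bomze and De Klerk \cite{BK} for quadratics, and by De Klerk, Laurent and Parrilo in general.

\begin{theorem}[{\cite[Theorem 1.3]{KLP}}]\label{thm:ptas}
For each $d$ there is a constant $C_d$ such that, for all $f$ of degree $d$ and all $r\ge1$,
\[
f_{\min,\Delta(n,r)}-f_{\min,\Delta_n}\le\frac{C_d}{r}\,(f_{\max,\Delta_n}-f_{\min,\Delta_n}).
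\]
\end{theorem}

The second is measured against $\|f\|_1=\sum_\alpha|f_\alpha|$, which is at least as large as the range. It is due to De Klerk, Laurent, Sun and Vera.

\begin{theorem}[{\cite[Theorem 5]{KLSV}}]\label{thm:source}
If $f$ has degree $d$ and has a global minimizer over $\Delta_n$ with support $I$, then, for all $r\ge1$,
\[
f_{\min,\Delta(n,r)}-f_{\min,\Delta_n}\le\frac{d(d-1)}{2r^2}\Big(1-\frac1{|I|}\Big)^2\|f\|_1 .
\]
\end{theorem}

Thus accuracy $\|f\|_1/r^2$ can be had for $\binom{n+dr-1}{dr}$ function evaluations. In this note we ask how far that cost can be reduced. Define the \emph{weight} of the variable $x_i$ as
\[
w_i=\sum_{\alpha:\,\alpha_i>0}\frac{|f_\alpha|}{|\Supp(\alpha)|},
\]
and call $f$ \emph{sorted} if $w_1\ge\dots\ge w_n$. Any polynomial can be sorted by relabeling its variables.

Our first result (Theorem \ref{thm:upper}) is that a single explicit set of $2^{O(r)}+r^{O(1)}\log d$ points gives accuracy $\|f\|_1/r^2$ for all sorted polynomials of degree at most $d$. The dimension disappears, and the degree leaves the exponent. Consequently, accuracy $\epsilon\|f\|_1$ is attainable in time $2^{O(1/\sqrt\epsilon)}$ times a polynomial in the input size, even when the exponents are written in binary.

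We then show that the exponent has the right order. For quadratics and $n>r$, any set chosen from the absolute values of the coefficients needs $2^{\Omega(r)}$ points. The sorting and a logarithmic dependence on $d$ are also necessary (Theorem \ref{thm:lower}). Semidefinite programming gives no better rate: the Schm\"udgen-type bound of degree $t$ has error $\Omega(\|f\|_1/t^2)$ for some quadratic in $O(t)$ variables (Theorem \ref{thm:sos}). These results use no complexity assumption.

For arbitrary randomized algorithms we obtain an equivalence (Theorem \ref{thm:equiv}). The factor $2^{O(r)}$ in the running time can be replaced by $2^{\delta r}$, for every $\delta>0$, exactly when the randomized Gap Exponential Time Hypothesis (Gap-ETH) of \cite{Din16,MR} fails. Replacing it by $2^{O(r^{1-\eta})}$ with $0<\eta<1$ would solve 3-SAT with $M$ clauses in time $2^{O(M^{1-\eta/2})}$ (Corollary \ref{cor:exp}).

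The closest earlier result that we know is Theorem \ref{thm:source}. Combining it with the removal of light variables (Lemma \ref{lem:tail}) already gives $2^{O(dr\log r)}$ points; the work lies in removing the factors $d$ and $\log r$. Bienstock and Mu\~noz \cite{BM} also scale errors by $\|f\|_1$, for problems of bounded treewidth. Bernasconi et al.\ \cite{BCCF} extend the approach of Theorem \ref{thm:ptas} to families of polynomials of fixed degree, using sets whose size grows with $n$. All our errors are relative to $\|f\|_1$, so we claim no improvement of the range-relative bounds.

\subsection*{Notation}
We set $\N=\{0,1,\dots\}$, $[n]=\{1,\dots,n\}$, $\Supp(x)=\{i:x_i\neq0\}$ and $\partial_i=\partial/\partial x_i$. The unit vectors are $e_1,\dots,e_n$. For $N\le n$ we identify $\Delta_N$ with the face of $\Delta_n$ spanned by $e_1,\dots,e_N$. We will often use that
\begin{equation}\label{eq:w}
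\sum_{i=1}^nw_i\le\|f\|_1,\qquad\text{and hence}\qquad w_i\le\|f\|_1/i\quad\text{if $f$ is sorted.}
\end{equation}
In statements about algorithms, $f$ is given as a list of rational coefficients and exponent vectors, all in binary, and $L\ge n$ denotes the length of this list in bits.

\section{Preliminary results}

We begin with a counterpart of \cite[Lemma 3]{KLSV}. The degree plays no role in it, because we do not differentiate with respect to the one coordinate that may be close to $1$.

\begin{lemma}\label{lem:der}
Let $k\in[n]$, and let $x\in[0,1]^n$ satisfy $x_j\le3/4$ for all $j\neq k$. Then, for all $p\ge1$ and $i\ne k$,
\[
\sum_{i_2,\dots,i_p\neq k}|\partial_i\partial_{i_2}\cdots\partial_{i_p}f(x)|\le c_p\,w_i,\qquad\text{where }c_p=(p+1)!\,4^{p+1}.
\]
\end{lemma}

\begin{proof}
Consider a monomial $x^\alpha$ and set $b=\sum_{j\ne k}\alpha_j$. For this monomial the sum vanishes unless $\alpha_i>0$ and $b\ge p$. In that case it is at most
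\[
\alpha_i(b-1)\cdots(b-p+1)\Big(\frac34\Big)^{b-p}
\le\frac{(p+1)!}{b+1}\binom{b+1}{p+1}\Big(\frac34\Big)^{b-p}\le\frac{c_p}{b+1},
\]
since $\binom{b+1}{p+1}(1/4)^{p+1}(3/4)^{b-p}\le1$. Now use $|\Supp(\alpha)|\le b+1$, multiply by $|f_\alpha|$ and sum over $\alpha$.
\end{proof}

\begin{lemma}\label{lem:tail}
If $f$ is sorted and $1\le N\le n$, then $f_{\min,\Delta_N}-f_{\min,\Delta_n}\le4\|f\|_1/N$.
\end{lemma}

\begin{proof}
For $z\in\Delta_n$ and $\alpha_i>0$ we have $z^\alpha\le2z_i/|\Supp(\alpha)|$. This is clear if $q=|\Supp(\alpha)|\le2$. If $q\ge3$, one of the other $q-1$ coordinates indexed by $\Supp(\alpha)$ is at most $1/(q-1)\le2/q$.

Let $x$ minimize $f$ over $\Delta_n$. Put $\bar x=(x_1,\dots,x_{N-1},0,\dots,0)$ and $x'=\bar x+(\sum_{i\ge N}x_i)e_N\in\Delta_N$. For $z\in\{x,x'\}$ we get
\[
|f(z)-f(\bar x)|\le\sum_{i\ge N}\ \sum_{\alpha:\,\alpha_i>0}|f_\alpha|z^\alpha\le2\sum_{i\ge N}w_iz_i\le2w_N .
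\]
Hence $f(x')-f(x)\le4w_N$, and \eqref{eq:w} applies.
\end{proof}

The next lemma rounds a point without any first-order loss. It combines the quadratic perturbation of the $\alpha$BB method \cite{ADFN} with the idea behind pipage rounding \cite{AS}.

\begin{lemma}\label{lem:round}
Let $\mathcal B=\prod_i[l_i,u_i]$ be a box and let $y'\in\mathcal B$. Let $g$ be a polynomial with $\sum_j|\partial_i\partial_jg|\le v_i$ on $\mathcal B$ for all $i$. Then there is $y\in\mathcal B$ such that $\sum_iy_i=\sum_iy_i'$, $y_i\in\{l_i,u_i\}$ for all but at most one $i$, and
\[
g(y)-g(y')\le\frac12\sum_iv_i(u_i-y_i')(y_i'-l_i).
\]
\end{lemma}

\begin{proof}
Set $G(y)=g(y)+\frac12\sum_iv_i(u_i-y_i)(y_i-l_i)$. Its Hessian $\nabla^2g-\operatorname{Diag}(v)$ is negative semidefinite on $\mathcal B$, by Gershgorin's theorem. So the minimum of $G$ over the polytope $\{y\in\mathcal B:\sum_iy_i=\sum_iy'_i\}$ is attained at a vertex $y$. A vertex has at most one coordinate strictly between its bounds, and $g(y)\le G(y)\le G(y')$.
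\end{proof}

We now thin out the regular grid by using a coarser mesh for the lighter variables, as is done in entropy estimates for convex hulls (see, e.g., \cite{BP}). Put $m_i=\lceil i/r\rceil$ and
\[
\Gamma(N,r)=\{y\in\Delta(N,r):\ m_i\text{ divides }ry_i\text{ for all but at most one }i\}.
\]

\begin{lemma}\label{lem:count}
For all $N,r\ge1$ one has $|\Gamma(N,r)|\le N\,7^r$.
\end{lemma}

\begin{proof}
A point $y\in\Gamma(N,r)$ is determined by an exceptional index, together with the vector $a$ obtained from $ry$ by setting that coordinate to zero. This vector satisfies $\sum_ia_i\le r$ and $m_i\mid a_i$ for all $i$. Each positive integer occurs at most $r$ times among the $m_i$. So the number of such vectors is at most
\[
\sum_{a:\ m_i\mid a_i\ \forall i}2^{\,r-\sum_ia_i}\le2^r\prod_{m\ge1}(1-2^{-m})^{-r}\le7^r,
\]
because $\prod_{m\ge1}(1-2^{-m})=0.2887\ldots>2/7$.
\end{proof}

\section{Bounds in terms of the weights of the variables}

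In this section we construct the small search set. For integers $r\ge4$ and $d\ge1$, let
\[
N=\min\{n,\ r\lfloor r/4\rfloor\},\qquad
S=\{0\}\cup\big\{(1-r^{-2})^j:\ 0\le j\le\lceil r^2\ln(dr^2)\rceil\big\}.
\]
Let $T(n,d,r)\subseteq\Delta_n$ consist of the points
\begin{equation}\label{eq:T}
(1-s)e_k+sy,\qquad k\in[N],\quad s\in S,\quad y\in\Gamma(N,r),\quad y_k=0,\quad s\|y\|_\infty\le3/4,
\end{equation}
where $y$ is required to be a unit vector if $s\le r^{-2}$. We have not tried to optimize the constants below.

\begin{theorem}\label{thm:upper}
Let $r\ge4$ and $d\ge1$. Then $|T(n,d,r)|\le r^7(7^r+\ln d)$, and every sorted polynomial $f$ of degree at most $d$ satisfies
\[
f_{\min,T(n,d,r)}-f_{\min,\Delta_n}\le\frac{462}{r^2}\,\|f\|_1 .
\]
\end{theorem}

\begin{proof}
We have $N\le r^2/4$ and $|S|\le r^2\ln(dr^2)+3\le r^3(1+\ln d)$. At most $2r^2\ln r+1\le r^3$ elements of $S$ exceed $r^{-2}$. By Lemma \ref{lem:count},
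\[
|T(n,d,r)|\le N^2r^37^r+N^2|S|\le r^7(7^r+\ln d).
\]

For the error bound we may assume $\|f\|_1=1$. Let $x'$ minimize $f$ over $\Delta_N$. Since $r\lfloor r/4\rfloor\ge r^2/7$, Lemma \ref{lem:tail} gives $f(x')-f_{\min,\Delta_n}\le28/r^2$. Let $x'_k$ be a largest coordinate of $x'$, and write $x'=(1-s')e_k+s'y'$ with $y'\in\Delta_N$ and $y_k'=0$. Then $s'y_i'\le1/2$ for all $i$.

We first round $s'$. Let $s$ be the largest element of $S$ with $s\le s'$, and put $\varphi(t)=f((1-t)e_k+ty')$. Each monomial of $f$ restricts to a function $\psi(t)=(1-t)^a(ty')^\beta$ with $a+b\le d$, where $b=\sum_i\beta_i$. For $0\le t\le s'$ we have $|\psi'(t)|\le d$ and
\[
|t\psi'(t)|=\big|b(1-t)^a-at(1-t)^{a-1}\big|\,(ty')^\beta\le\max\{b2^{-b},1\}=1 .
\]
If $s>0$, it follows that $|\varphi(s)-\varphi(s')|\le\ln(s'/s)\le-\ln(1-r^{-2})\le2/r^2$. If $s=0$, then $s'\le1/(dr^2)$, and so $|\varphi(s)-\varphi(s')|\le1/r^2$.

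It remains to round $y'$. Define
\begin{equation}\label{eq:g}
g(y)=f((1-s)e_k+sy),
\end{equation}
as a polynomial in the variables $y_i$ with $i\in[N]\setminus\{k\}$, the other coordinates of $y$ being zero.

Suppose $s\le r^{-2}$. A monomial involving a variable other than $x_k$ takes values in $[0,s]$ as $y$ ranges over the simplex. So replacing $y'$ by any $e_l$ with $l\in[N]\setminus\{k\}$ changes $g$ by at most $1/r^2$, and gives a point of $T(n,d,r)$.

Suppose now $s>r^{-2}$. Put $\theta_i=m_i/r$, so that $\theta_i\le1/4$ for $i\le N$. Let $l_i$ and $u_i$ be $y_i'$ rounded down and up to multiples of $\theta_i$. On the box $\prod_i[l_i,u_i]$ we have $sy_i\le1/2+1/4$. By Lemma \ref{lem:der}, we may apply Lemma \ref{lem:round} with $v_i=c_2w_i=384w_i$. All but at most one of the coordinates of the resulting point $y$ are multiples of the corresponding $\theta_i$. As the coordinates sum to $1$, the remaining one is a multiple of $1/r$. Hence $y\in\Gamma(N,r)$ and $(1-s)e_k+sy\in T(n,d,r)$.

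The product $(u_i-y_i')(y_i'-l_i)$ is at most $1/(4r^2)$ if $i\le r$, and at most $\theta_iy_i'\le2iy_i'/r^2$ if $i>r$. Using \eqref{eq:w}, we obtain
\[
g(y)-g(y')\le192\Big(\frac1{4r^2}\sum_{i\le r}w_i+\frac2{r^2}\sum_{i>r}iw_iy_i'\Big)\le\frac{432}{r^2}.
\]
The three losses add up to at most $(28+2+432)/r^2$.
\end{proof}

\begin{corollary}\label{cor:alg}
Given $f$ and $r\ge1$, a point $x\in\Delta_n$ with $f(x)-f_{\min,\Delta_n}\le\|f\|_1/r^2$ can be found deterministically in time $2^{O(r)}L^{O(1)}$.
\end{corollary}

\begin{proof}
Sort the variables and enumerate $T(n,d,22r)$, noting that $\log d=O(L)$. Evaluate $f$ at each point to within $\|f\|_1/(50r^2)$, and return the best point. All coordinates lie in $[0,1]$, so each evaluation takes polynomial time by repeated squaring with rounding. The error is at most $(462/484+2/50)\|f\|_1/r^2\le\|f\|_1/r^2$.
\end{proof}

\section{Lower bounds in terms of the number of points}

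The three parts of the next theorem concern, in turn, the exponential dependence on $r$, the dependence on $d$, and the need to sort.

\begin{theorem}\label{thm:lower}
Let $T\subseteq\Delta_n$ be finite and nonempty, and let $r\ge1$ be an integer.
\begin{itemize}
\item[(i)] If $n>r$ and $|T|<e^{r/8}$, then one of the sorted quadratics
\[
f_\sigma=\sum_{i=1}^r\Big(x_i^2-\frac{2\sigma_i}{r}x_i\Big),\qquad\sigma\in\{\pm1\}^r,
\]
satisfies $f_{\min,T}-f_{\min,\Delta_n}>\|f\|_1/(48r^2)$.
\item[(ii)] If $|T|\le\log_5(d/2)$, then some sorted polynomial of degree at most $d$ satisfies $f_{\min,T}-f_{\min,\Delta_n}>\|f\|_1/32$.
\item[(iii)] If $n\ge8r$ and $|T|<(n/(8r))^{r/2}$, then some quadratic, not necessarily sorted, satisfies $f_{\min,T}-f_{\min,\Delta_n}>\|f\|_1/(32r^2)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Define $z\in\Delta_n$ by $z_i=(1+\sigma_i)/(2r)$ for $i\le r$, with the remaining mass placed on $z_{r+1}$. Comparing term by term gives
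\[
f_\sigma(x)-f_\sigma(z)\ge\sum_{i\le r}(x_i-z_i)^2\qquad\text{for all }x\in\Delta_n.
\]
For $i\le r$, let $\tau_i(x)=1$ if $x_i\ge1/(2r)$, and $\tau_i(x)=-1$ otherwise. Each $i$ with $\tau_i(x)\ne\sigma_i$ contributes at least $1/(4r^2)$ to the right-hand side. For fixed $x$ and uniformly random $\sigma$, Hoeffding's inequality shows that there are at most $r/4$ such indices with probability at most $e^{-r/8}$. So, for some $\sigma$, every $x\in T$ has more than $r/4$ such indices. The error then exceeds $1/(16r)$, while $\|f_\sigma\|_1=r+2\le3r$.

(ii) The polynomial $f=x_1^{2a}-x_1^a=(x_1^a-\frac12)^2-\frac14$ has $\|f\|_1=2$. A point has error at most $1/16$ exactly when $x_1^a\in[\frac14,\frac34]$. Since $(3/4)^5<1/4$, no point does so for two different values $a=5^j$. More than $\log_5(d/2)$ such values satisfy $2a\le d$.

(iii) For $I\subseteq[n]$ with $|I|=r$, the polynomial $f_I=\sum_{i\in I}(x_i-1/r)^2$ has minimum $0$ and $\|f_I\|_1\le4r$. If $f_I(x)\le1/(8r)$, then at least $r/2$ elements of $I$ belong to the set $\{i:x_i\ge1/(2r)\}$, which has at most $2r$ elements. For fixed $x$ and uniformly random $I$, this has probability at most $2^r(2r/n)^{r/2}=(8r/n)^{r/2}$. A union bound over $T$ completes the proof.
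\end{proof}

Corresponding coefficients of the polynomials $f_\sigma$ have equal absolute values. So part (i) applies to every choice of weights and every grid, uniform or not, that is built from these absolute values.

\section{Lower bounds in terms of the degree of a certificate}

We now turn to lower bounds on $f_{\min,\Delta_n}$. Let $f^{(t)}$ be the supremum of all $\lambda$ for which
\begin{equation}\label{eq:sos}
f-\lambda=\sum_{I\subseteq[n]}\sigma_I\prod_{i\in I}x_i+q\cdot\Big(1-\sum_{i=1}^nx_i\Big),
\end{equation}
where the $\sigma_I$ are sums of squares, $q$ is a polynomial, and each summand has degree at most $t$. This Schm\"udgen-type bound is at least as strong as the Putinar and Handelman bounds of the same degree.

Our examples encode Boolean formulas, in the spirit of the Motzkin--Straus theorem \cite{MS}, but with control of $\|f\|_1$. For a 3-CNF formula in variables $b_1,\dots,b_\nu$, let $\viol(b)$ be the number of clauses falsified by $b\in\{0,1\}^\nu$. We assume that each variable occurs, and that each clause has three literals, possibly repeated.

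\begin{lemma}\label{lem:enc}
From a 3-CNF formula with $M$ clauses one can construct in polynomial time a quadratic $f$ in $n\le9M$ variables, with $\|f\|_1\le736M^3$, such that:
\begin{itemize}
\item[(i)] $f_{\min,\Delta_n}\ge\frac15\min_b\viol(b)$;
\item[(ii)] there are $D>0$ and a map $U:\{0,1\}^\nu\to\{0,1\}^n$, with components of degree at most $2$, such that $U(b)/D\in\Delta_n$ and $f(U(b)/D)=\viol(b)$ for all $b$.
\end{itemize}
\end{lemma}

\begin{proof}
Introduce a variable $u_\ell$ for each of the $2\nu$ literals $\ell$, and variables $u_{C,1},u_{C,2},u_{C,3}$ for each clause $C=\ell_1\vee\ell_2\vee\ell_3$. Writing $\bar\ell$ for the negation of $\ell$, set
\[
F_C(u)=\Big(\sum_{j=1}^3u_{C,j}-1\Big)^2+\sum_{j=1}^3\Big(u_{C,j}\,u_{\bar\ell_j}+(u_{\ell_j}+u_{\bar\ell_j}-1)^2\Big).
\]
Let $D=\nu+M\le4M$ and $f(x)=\sum_CF_C(Dx)$. Since $\|F_C\|_1\le16+3\cdot10$, we have $\|f\|_1\le46MD^2\le736M^3$.

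(i) Given $u\ge0$, set $b_i=1$ exactly when $u_{b_i}\ge u_{\bar b_i}$. Let $C$ be a falsified clause, so that $u_{\bar\ell_j}\ge u_{\ell_j}$ for $j=1,2,3$. If $u_{\bar\ell_j}\le1/4$ for some $j$, then $F_C(u)\ge1/4$. Otherwise, with $\tau=\sum_ju_{C,j}$, we have $F_C(u)\ge(\tau-1)^2+\tau/4\ge15/64$. In both cases $F_C(u)\ge1/5$, and the other clauses contribute nonnegative terms.

(ii) Identify each literal with its truth value. Put $U_\ell=\ell$ and
\[
U_{C,1}=\ell_1,\qquad U_{C,2}=(1-\ell_1)\ell_2,\qquad U_{C,3}=(1-\ell_1)(1-\ell_2).
\]
The components of $U$ sum to $D$, and $F_C(U)=(1-\ell_1)(1-\ell_2)(1-\ell_3)$ on $\{0,1\}^\nu$.
\end{proof}

We use the theorem of Grigoriev and Schoenebeck on random formulas of large constant density, in the following form.

\begin{theorem}[\cite{Gri,Sch}]\label{thm:GS}
There are constants $C_0,\gamma_0>0$ such that, for every $t\ge1$, some 3-CNF formula with $M\le C_0t$ clauses has the following two properties. First, $\viol(b)\ge\gamma_0M$ for all $b$. Second, for no $\lambda>0$ does $\viol-\lambda$ agree on $\{0,1\}^\nu$ with a sum of squares of polynomials of degree at most $t$.
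\end{theorem}

\begin{theorem}\label{thm:sos}
There is a constant $c>0$ such that, for every $t\ge2$, some nonzero quadratic $f$ in $O(t)$ variables satisfies
\[
f_{\min,\Delta_n}-f^{(t)}\ge\frac{c}{t^2}\,\|f\|_1 .
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:enc} to the formula given by Theorem \ref{thm:GS} for degree $2t$. Suppose that \eqref{eq:sos} holds, and substitute $x=U(b)/D$. The last term vanishes, and $\prod_{i\in I}U_i=(\prod_{i\in I}U_i)^2$ on the cube. So $\viol-\lambda$ agrees on the cube with a sum of squares of polynomials of degree at most $2t$, which forces $\lambda\le0$. Hence $f^{(t)}\le0$. On the other hand,
\[
f_{\min,\Delta_n}\ge\frac{\gamma_0M}5\ge\frac{\gamma_0\|f\|_1}{3680M^2},
\]
and $M\le2C_0t$.
\end{proof}

\section{Bounds in terms of the running time}

Throughout this section, algorithms may be randomized, with error probability at most $1/3$. Let $\mathrm P$ be the following problem: given $f$ and $r$, compute $\lambda$ with $|\lambda-f_{\min,\Delta_n}|\le\|f\|_1/r^2$. We compare it with the following statement, which is the negation of randomized Gap-ETH with size measured in clauses.
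\begin{itemize}
\item[(A)] For all $\gamma,\delta>0$ there is an algorithm, running in time $O(2^{\delta M})$ on 3-CNF formulas with $M$ clauses, that accepts if the formula is satisfiable and rejects if $\min_b\viol(b)\ge\gamma M$.
\end{itemize}
Bafna and Vyas \cite{BV} showed that the restriction to satisfiable formulas is immaterial in (A). We need a weighted version of this fact, and include a proof.

\begin{lemma}\label{lem:csp}
Assume (A), and fix $q\ge2$ and $\gamma,\delta>0$. Consider $V$ variables $\sigma_1,\dots,\sigma_V$ with nonempty domains of size at most $q$. Let $\Phi=\sum_j\phi_j$, where each $\phi_j$ is a rational-valued function of at most two variables, given by a table. Then $\min\Phi$ can be estimated to within $\gamma\sum_j\|\phi_j\|_\infty$ in time $2^{\delta V}$ times a polynomial in the input size.
\end{lemma}

\begin{proof}
We may assume that $W=\sum_j\|\phi_j\|_\infty>0$. Let $\kappa=\lceil4/\gamma\rceil$, let $B$ be a constant to be chosen, and put $G=\lceil2\kappa^2(V\ln q+3)/B\rceil$. Draw $BG$ indices independently, choosing $j$ with probability $\|\phi_j\|_\infty/W$. For each draw take the function $\lfloor\kappa\phi_j/\|\phi_j\|_\infty\rfloor$, which has integer values in $[-\kappa,\kappa]$. Let $\Psi$ be the sum of these functions divided by $\kappa BG$. By Hoeffding's inequality and a union bound over at most $q^V$ assignments, we have $\|\Psi-\Phi/W\|_\infty\le2/\kappa$ with probability at least $0.9$.

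Split the sampled functions into $G$ groups of size $B$. For each $t\in\{-\kappa B,\dots,\kappa B\}^G$, build a formula stating that group $g$ sums to $t_g$, for all $g\in[G]$. To do so, encode each variable by $\lceil\log_2q\rceil$ bits, through a surjection onto its domain. The condition on one group involves a bounded number of bits. It can therefore be expressed by exactly $c$ clauses with auxiliary variables of their own, where $c$ depends only on $B$ and $q$.

Run the algorithm from (A), with gap $1/(c\kappa)$ and exponent $\delta'$, on each formula. Taking majorities over $O(G)$ repetitions, we may assume that no run errs, except with probability $0.1$. Let $\mu$ be the least value of $\sum_gt_g/(\kappa BG)$ over the accepted vectors $t$.

The group sums of a minimizer of $\Psi$ give a satisfiable formula, so $\mu\le\min\Psi$. Conversely, if $t$ is accepted, then some assignment falsifies fewer than $G/\kappa$ clauses. It misses fewer than $G/\kappa$ of the targets $t_g$, each by at most $2\kappa B$, so $\min\Psi\le\mu+2/\kappa$. Hence $|\mu W-\min\Phi|\le4W/\kappa\le\gamma W$.

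Finally, choose $B$ so large that $(2\kappa B+1)^G=O(2^{\delta V/3})$, and then $\delta'$ so small that $2^{\delta'cG}=O(2^{\delta V/3})$.
\end{proof}

\begin{theorem}\label{thm:equiv}
Statement (A) is equivalent to each of the following.
\begin{itemize}
\item[(B)] For every $\delta>0$, problem $\mathrm P$ can be solved in time $2^{\delta r}L^{O(1)}$.
\item[(C)] For every $\delta>0$, problem $\mathrm P$ restricted to quadratics can be solved in time $2^{\delta r}L^{O(1)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (B) implies (C). To see that (C) implies (A), apply Lemma \ref{lem:enc} and take $r=\lceil86M/\sqrt\gamma\,\rceil$, so that $\|f\|_1/r^2<\gamma M/10$. We have $f_{\min,\Delta_n}=0$ if the formula is satisfiable, and $f_{\min,\Delta_n}\ge\gamma M/5$ if $\min_b\viol(b)\ge\gamma M$. A solution of $\mathrm P$ separates these cases.

Assume now (A), and fix $\delta>0$. It suffices to reach accuracy $465\|f\|_1/r^2$ in time $2^{\delta r}L^{O(1)}$, since we may then replace $r$ by $22r$ and $\delta$ by $\delta/22$. We may assume that $f$ is sorted and $\|f\|_1=1$. Let $K\ge2$ and $B$ be integers, depending only on $\delta$, to be chosen. By Corollary \ref{cor:alg} we may also assume that $r\ge c_3K^3$.

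We will cover $T(n,d,r)$ by few cells, on each of which Lemma \ref{lem:csp} applies. There are polynomially many pairs $(k,s)$ in \eqref{eq:T}, in terms of $r$ and $L$. Fix one, let $g$ be as in \eqref{eq:g}, and put
\[
I=\{i\in[N]\setminus\{k\}:\ r/K<i\le Kr\}.
\]

\emph{Step 1: base points.} Call $z\in\N^N$ a base point if it satisfies $\sum_iz_i\le r$, $z_k=0$ and $s\|z\|_\infty\le3r/4$, together with the divisibility conditions
\[
K\mid z_i\ \text{ for all }i\in I,\qquad m_i\mid z_i\ \text{ for all but at most one }i>Kr.
\]
Call $h\in\{0,\dots,K-1\}^N$ admissible for $z$ if $\Supp(h)\subseteq I$, $\sum_i(z_i+h_i)=r$ and $s\|z+h\|_\infty\le3r/4$. In that case $y=(z+h)/r$ lies in $\Delta_N$. Every $y$ in \eqref{eq:T} has this form: obtain $z$ from $ry$ by rounding the coordinates in $I$ down to multiples of $K$.

As in Lemma \ref{lem:count}, for any $\zeta\in(0,1)$ the number of base points is at most
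\[
\frac{N+1}{1-\zeta}\Big[\zeta^{-1}(1-\zeta)^{-1/K}(1-\zeta^K)^{-K}\prod_{m>K}(1-\zeta^m)^{-1}\Big]^r .
\]
The bracket tends to $1/\zeta$ as $K\to\infty$. Take $\zeta=2^{-\delta/8}$ and choose $K$ so that the bracket is at most $2^{\delta/4}$. The base points can be listed by backtracking, with polynomial overhead.

\emph{Step 2: a quadratic model.} Fix $z$. For admissible $h$, Lemma \ref{lem:der} applies along the segment from $z/r$ to $(z+h)/r$. Taylor's theorem gives
\begin{equation}\label{eq:model}
r^2g\Big(\frac{z+h}r\Big)=r^2g\Big(\frac zr\Big)+\sum_{i\in I}P_ih_i+\sum_{i,j\in I}Q_{ij}h_ih_j+\rho,
\end{equation}
where $P_i=r\,\partial_ig(z/r)$ and $Q_{ij}=\frac12\partial_i\partial_jg(z/r)$. By Lemma \ref{lem:der} and \eqref{eq:w},
\[
|P_i|\le c_1rw_i\le c_1K,\qquad\sum_{i,j}|Q_{ij}|\le\frac{c_2}2,\qquad|\rho|\le\frac{c_3K^3}{6r}\le1 .
\]
In polynomial time we replace $g(z/r)$, $P_i$ and $Q_{ij}$ by rational approximations. We make these so accurate that the right-hand side of \eqref{eq:model} changes by at most $1$, and that the first two bounds hold up to a factor $2$.

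\emph{Step 3: removing the sum constraint.} Order $I$ by the values $P_i$, and cut it into consecutive blocks $I_1,\dots,I_V$ of size $B$, the last one possibly smaller. Then $V\le Kr/B+1$. Enumerate the possible block sums $H_v=\sum_{i\in I_v}h_i$, subject to $\sum_vH_v=r-\sum_iz_i$. There are at most $(KB+1)^V$ possibilities, and we choose $B$ so that this is $O(2^{\delta r/4})$.

Once the $H_v$ are fixed, the vectors $\sigma_v=(h_i)_{i\in I_v}$ range independently over domains of size at most $K^B$. We discard the case if one of these domains is empty. With $\bar P_v=\min_{i\in I_v}P_i$, we have
\[
\sum_{i\in I}P_ih_i=\sum_v\bar P_vH_v+\sum_v\sum_{i\in I_v}(P_i-\bar P_v)h_i .
\]
The first sum on the right is a known constant. As the blocks are consecutive in the order, the sup-norms of the terms of the second sum add up to at most $KB(\max_iP_i-\min_iP_i)\le4c_1K^2B$. The sup-norms of the terms $Q_{ij}h_ih_j$ add up to at most $c_2K^2$.

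Both totals depend only on $\delta$, and every term involves at most two of the $\sigma_v$. So Lemma \ref{lem:csp} estimates the minimum of the quadratic model to within $1$, in time $2^{\delta r/4}$ times a polynomial. We take medians over polynomially many repetitions, so that all estimates are correct simultaneously with probability at least $2/3$.

\emph{Step 4: the output.} Return the least estimate over all $k$, $s$, $z$ and $(H_v)$, divided by $r^2$. This number is within $3/r^2$ of the minimum of $f$ over a subset of $\Delta_n$ that contains $T(n,d,r)$. By Theorem \ref{thm:upper}, it is within $465/r^2$ of $f_{\min,\Delta_n}$. The total time is $2^{3\delta r/4}$ times a polynomial in $r$ and $L$.
\end{proof}

Theorem \ref{thm:equiv} does not presuppose either alternative. This is relevant because the recent paper \cite{MIT} regards the Exponential Time Hypothesis (ETH) as refuted, and bases lower bounds on a weaker hypothesis. We neither assume ETH nor use a refutation of it. If ETH fails, then (A) holds, and (B) gives algorithms that are faster than evaluating $f$ on any set covered by Theorem \ref{thm:lower}(i). Even then, the power of $r$ in the exponent cannot be lowered without a much faster algorithm for 3-SAT.

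\begin{corollary}\label{cor:exp}
Let $0<\eta<1$. If problem $\mathrm P$ for quadratics can be solved in time $L^{O(r^{1-\eta})}$, then 3-SAT with $M$ clauses can be solved in time $2^{O(M^{1-\eta/2})}$.
\end{corollary}

\begin{proof}
By Dinur's theorem \cite{Din07}, there are a constant $\gamma>0$ and a polynomial-time map from formulas with $M$ clauses to formulas with $M'=M(\log M)^{O(1)}$ clauses, with the following property. Satisfiable formulas remain satisfiable, and unsatisfiable ones are mapped to formulas with $\min_b\viol(b)\ge\gamma M'$. The reduction used above for the implication from (C) to (A) then gives an instance of $\mathrm P$ with $r=O(M')$ and $L=M^{O(1)}$.
\end{proof}

In particular, suppose that 3-SAT has no algorithm with running time $2^{O(M^\beta)}$ for any $\beta<1$. Then no hierarchy whose $t$-th bound is computable in time $L^{O(t)}$ has error $O(\|f\|_1/t^{2+\eta})$ on all quadratics, for any $\eta>0$. In this sense the exponent $2$ in Theorem \ref{thm:source} is best possible.

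\section{Comparison of bounds}

Table \ref{tab} lists the cost of reaching accuracy $\|f\|_1/r^2$. Its entries follow from the results above after multiplying or dividing $r$ by a constant.

\begin{table}[ht]
\centering\small
\caption{Cost of accuracy $\|f\|_1/r^2$ for degree at most $d$. The last column assumes $d\ge2$ and large $r$. In the first two rows it holds for $n\ge2r$; in the others it is a worst case over $n$.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}\hline
Resource & Sufficient & Necessary\\\hline
Points, one set for all $f$ & $\binom{n+dr-1}{dr}$ (Thm.~\ref{thm:source}) & $(n/r)^{\Omega(r)}$ (Thm.~\ref{thm:lower})\\\hline
Points, one set for all sorted $f$ & $2^{O(r)}+r^{O(1)}\log d$ (Thm.~\ref{thm:upper}) & $2^{\Omega(r)}+\Omega(\log d)$ (Thm.~\ref{thm:lower})\\\hline
Degree in \eqref{eq:sos} & -- & $\Omega(r)$ (Thm.~\ref{thm:sos})\\\hline
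Running time & $2^{O(r)}L^{O(1)}$ (Cor.~\ref{cor:alg}) & $2^{\Omega(r)}$ iff Gap-ETH (Thm.~\ref{thm:equiv})\\\hline
\end{tabular}
\end{table}

By the first row, for fixed $d\ge2$ and $n\ge2r$ the regular grid is optimal, up to a constant factor in the exponent, among sets that do not depend on $f$. Its dependence on the degree cannot be removed by a better analysis. Indeed, for $f=x_1^{2a}-x_1^a$, every grid point with denominator at most $a/2$ has $x_1=1$ or $x_1^a\le e^{-2}$, and so has error larger than $\|f\|_1/32$.

The second row shows that the order of the weights is enough information to eliminate $n$. By Theorem \ref{thm:lower}(i), knowing all the numbers $|f_\alpha|$ can improve the exponent only by a further constant factor. We have not determined the best constant in that exponent, nor whether the bounds $f^{(t)}$ attain the rate $\|f\|_1/t^2$ uniformly in $n$.

\end{document}
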